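# Link-Cost Noise Drives the LQP Prediction-Correction Method with Slowly Decreasing Steps to a Weighted Analytic Center

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Logarithmic-Quadratic Proximal (LQP) prediction-correction method of He, Liao and Yuan was tested on path-based traffic models, whose equilibria are in general not unique. This paper determines which equilibrium it finds when the costs are observed with bounded, unbiased errors of fixed covariance with positive diagonal. The mapping is $F(x)=MT(M^Tx)$ with $T$ strictly monotone and Lipschitz continuous, and the solution set is nonempty and bounded. The correction factor is fixed, and the steps are prescribed with $\beta_k\log k\to0$ and $\sum\beta_k^2=\infty$.

If the errors occur in $T$, as errors in link costs do, then from every positive starting point the iterates converge almost surely to the analytic center of the solution set, weighted by the error variances. No regularization is added to the problem. For strongly monotone $T$ and suitable steps, the mean squared distance to the center is $O(k^{-1/2})$. If the errors are instead uncorrelated across paths and of equal variance, the iterates converge in law to the distribution on the solution set with density proportional to $\prod_jx_j^{2\mu/(1+\mu)}$. Here $\mu$ is the LQP parameter, and $j$ runs over the paths used by some equilibrium.

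*Mathematics subject classification:* 90C33, 65K15, 62L20, 90B20.

*Key words:* Logarithmic-Quadratic proximal method, Nonlinear complementarity problems, Prediction-correction, Stochastic approximation, Analytic center.

## 1. Introduction

Given $F:R^n_+\to R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1.1}$$
The LQP method of Auslender, Teboulle and Ben-Tiba [1] replaces (1.1) by a sequence of systems of equations in the open orthant. He, Liao and Yuan [9] turned it into a prediction-correction method with two explicit steps and applied it to traffic equilibria. In that application
$$F(x)=MT(M^Tx),\tag{1.2}$$
where $x$ lists the path flows, $M^Tx$ lists the link flows and demands, and $T$ lists the link costs and negative disutilities. Strict monotonicity of $T$ determines $M^Tx$, but the equilibrium path flows form a polytope. The convergence theorem of [9] does not say which point of this polytope is obtained.

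Link costs are often measured or simulated, and are then known only up to random errors. We therefore ask: *which equilibrium does the method find when $F$ is evaluated with noise?*

The usual theory of stochastic extragradient methods takes the accumulated variance to be finite and proves convergence to some solution [11, 12]. A particular solution can be obtained by adding a vanishing Tikhonov term [14]. Entropy-based dynamics select the Kullback–Leibler projection of the starting point onto the equilibrium set, so their limit depends on where they start [16].

The LQP method behaves differently. Up to scaling, its step with displacement $-p$ is
$$x_j^+=x_j-p_j+\frac{\mu}{1+\mu}\,\frac{p_j^2}{\hat x_j},\qquad \hat x_j=x_j+O(|p_j|).$$
The last term is the force of a logarithmic barrier with weights proportional to $p_j^2$. Noise of mean zero averages out of $p_j$, but not out of $p_j^2$. Under assumptions A1–A4 below, with a fixed correction factor and $\sum\beta_k^2=\infty$, we prove the following.

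* If the errors occur in $T$, the iterates converge almost surely to the variance-weighted analytic center of the solution set. The limit depends neither on the starting point nor on $\mu$, and the condition $\sum\beta_k^2=\infty$ cannot be dropped (Theorem 4.1).
* If $T$ is moreover strongly monotone, suitable steps give a mean squared error $O(k^{-1/2})$ (Theorem 4.2).
* For a general covariance, the iterates track a Langevin iteration for the barrier on the solution set, in probability (Theorem 4.3). If the noise is isotropic along that set, they have an explicit limit distribution (Theorem 4.4).

The closest earlier work concerns the implicit bias of stochastic gradient descent. The idea that noise moves the iterates along a set of minimizers, on the time scale given by the squared step size, is developed in [4, 7, 17, 18]. The general theorems of [17, 18], which build on Katzenberger [13], let a constant step tend to zero. They describe the motion over bounded intervals of rescaled time, near a smooth nondegenerate manifold of minimizers. See also [15] for Langevin dynamics near singular zero sets.

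Our theorems concern a single run as $k\to\infty$, from any positive starting point. The mapping need not be a gradient or be differentiable, the solution set has a boundary, and strict complementarity is not assumed. The mechanism also differs. The drift in [17] comes from third derivatives of the loss, whereas ours comes from the LQP formula and is present for affine $F$. To our knowledge, it has not been noticed before.

Section 2 states the method, and Section 3 establishes its basic inequalities. Section 4 contains the convergence theorems. Section 5 applies them to traffic networks, and Section 6 concludes.

Let $\tilde\zeta^k$ and $\zeta^k$ be the errors in the two evaluations of $F$ at iteration $k$. They are measurable with respect to $\mathcal F_{k+1}$, where $(\mathcal F_k)$ is a filtration, and $E_k=E[\,\cdot\mid\mathcal F_k]$. The following assumptions hold throughout.

**A1.** $F$ has the form (1.2), where $M\in R^{n\times m}$ and $T$ is strictly monotone and Lipschitz continuous on $M^TR^n_+$. We write $L$ for a Lipschitz constant of $F$.

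**A2.** The solution set $\mathcal X^*$ is nonempty and bounded. To exclude a trivial case, $\mathcal X^*\ne\{0\}$.

**A3.** $\|\tilde\zeta^k\|,\|\zeta^k\|\le K$, $E_k\zeta^k=0$ and $E_k[\zeta^k(\zeta^k)^T]=\Sigma$, where $K$ and $\Sigma$ are fixed and $\sigma_j^2:=\Sigma_{jj}>0$ for all $j$.

**A4.** The steps $\beta_k>0$ are deterministic, $\sum\beta_k=\infty$ and $\beta_k\log k\to0$.

## 2. The Method with Noisy Evaluations

Fix a deterministic $x^0>0$ and parameters
$$0<\mu<1,\qquad 0<\tau<\frac{2(1-\mu)}{(1+\mu)^2}.\tag{2.1}$$
Write $X_k=\operatorname{diag}(x^k)$, and let $x^{-1}$ be the componentwise reciprocal of $x$.

**Prediction step.** Let $\tilde x^k$ be the positive solution $x$ of
$$\beta_k\big(F(x^k)+\tilde\zeta^k\big)+x-(1-\mu)x^k-\mu X_k^2x^{-1}=0.\tag{2.2}$$

**Correction step.** Let $x^{k+1}$ be the positive solution $x$ of
$$\tau\beta_k\big(F(\tilde x^k)+\zeta^k\big)+x-(1-\mu)x^k-\mu X_k^2x^{-1}=0.\tag{2.3}$$

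**Remark 1.** Each system consists of $n$ scalar quadratic equations. Without errors, their solutions are formulas (2.7) and (2.8) of [9]. Unlike the implementation in [9], we prescribe $\beta_k$ and keep $\tau$ fixed. When the prediction system is solved exactly, the correction factor of [9] equals $\gamma(1-\mu)/(1+\mu)^2$. Thus (2.1) corresponds to relaxation factors $\gamma\in(0,2)$.

**Remark 2.** The predictor error only needs to be bounded. In particular, the two steps may use the same sample or independent samples.

We next describe the solution set. For $y,y'\in\mathcal X^*$ we have $(y-y')^T(F(y)-F(y'))\le0$. By A1, $M^Ty$ therefore has one value $f^*$ on $\mathcal X^*$, and $F$ has one value $F^*\ge0$ there. Conversely, if $x\ge0$ and $M^Tx=f^*$, then $F(x)=F^*$ and $x^TF^*=(f^*)^TT(f^*)=0$. Hence
$$\mathcal X^*=\{x\ge0: M^Tx=f^*\}.$$
Define
$$J=\{j: y_j>0\text{ for some }y\in\mathcal X^*\},\qquad \mathcal N=\{v: M^Tv=0,\ v_j=0\text{ for }j\notin J\}.$$
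Then $\mathcal N$ is the direction space of the affine hull of $\mathcal X^*$. Let $P$ be the orthogonal projection onto $\mathcal N$. We have
$$PM=0,\qquad PF(x)=0\ \ (x\ge0),\qquad F_j^*=0\ \ (j\in J).\tag{2.4}$$

The *weighted analytic center* (cf. [19]) is
$$c=\arg\max\Big\{\sum_{j\in J}\sigma_j^2\log x_j : x\in\mathcal X^*\Big\}.\tag{2.5}$$
It is unique, $c_0:=\min_{j\in J}c_j>0$, and
$$\sum_{j\in J}\sigma_j^2v_j/c_j=0\qquad\text{for all }v\in\mathcal N.\tag{2.6}$$

We use the notation
$$\theta=\frac{\mu}{1+\mu},\qquad h_k=\frac{\tau\beta_k}{1+\mu},\qquad p^k=h_k\big(F(\tilde x^k)+\zeta^k\big),$$
$$\rho(x)=\operatorname{dist}(x,\mathcal X^*),\qquad \rho_k=\rho(x^k),\qquad e^k=P(x^k-c).$$
Since $\mathcal X^*\subset c+\mathcal N$,
$$\|x^k-c-e^k\|\le\rho_k.\tag{2.7}$$

The letters $C$ and $\kappa$ denote positive constants that may change from line to line and depend only on $M,T,\mu,\tau,K,\Sigma$. The same holds for the threshold implied by "small $h_k$" and, except in Theorem 4.2 and its proof, for the constants in $O(\cdot)$.

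## 3. Basic Properties of the Generated Sequence

The analysis in [1, 9] rests on a three-point inequality, which is (3.3) below with its last term discarded. We need precise information about that term.

**Lemma 3.1.** *Let $x>0$ and $p\in R^n$, and let $x^+$ be the positive solution of*
$$(1+\mu)p_j+x_j^+-(1-\mu)x_j-\mu x_j^2/x_j^+=0,\qquad j=1,\dots,n.$$
*Then there is a vector $\hat x>0$ such that*
$$x^+=x-p+\nu,\qquad \nu_j=\theta p_j^2/\hat x_j,\tag{3.1}$$
$$0\le\nu_j\le|p_j|,\qquad |x_j^+-x_j|\le2|p_j|,\qquad |\hat x_j-x_j|\le2|p_j|.\tag{3.2}$$
*Moreover, for every $y$,*
$$\|x^+-y\|^2=\|x-y\|^2-(1-2\theta)\|x^+-x\|^2+2p^T(y-x^+)-2y^T\nu.\tag{3.3}$$

*Proof.* Consider one coordinate and put $\Delta=x^+-x$. Since $x^2/x^+=x-\Delta+\Delta^2/x^+$, the equation reads
$$\Delta=-p+\nu,\qquad \nu:=\theta\Delta^2/x^+\ge0.$$
Equivalently, $-p=\Delta(1-\theta+\theta x/x^+)$. Thus $\Delta$ has the sign of $-p$, and $|\Delta|\le(1+\mu)|p|$. It follows that $\nu=p-|\Delta|\le|p|$ if $p\ge0$, and that $\nu=|\Delta|-|p|\le\mu|p|$ if $p<0$.

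Expanding $\nu(x-p+\nu)=\theta(\nu-p)^2$ gives
$$\nu\hat x=\theta p^2,\qquad \hat x:=x-(1-2\theta)p+(1-\theta)\nu.$$
If $p\ne0$, this forces $\hat x>0$. If $p=0$, then $\hat x=x$. This proves (3.1) and (3.2).

Finally, insert $x^+-x=-p+\nu$ and $\nu^Tx^+=\theta\|x^+-x\|^2$ into the last term of
$$\|x^+-y\|^2=\|x-y\|^2-\|x^+-x\|^2+2(x^+-x)^T(x^+-y).$$
This gives (3.3). ∎

We write $\nu^k$ and $\hat x^k$ for the vectors that Lemma 3.1 associates with the correction step, where $p=p^k$. Since $\|F(x^k)\|\le\|F^*\|+L\rho_k$, applying (3.2) to the prediction step gives
$$\|\tilde x^k-x^k\|\le Ch_k(1+\rho_k).\tag{3.4}$$
Consequently, for $\rho_k\le1$ and small $h_k$,
$$p^k=h_k\big(F(x^k)+\zeta^k\big)+O(h_k^2),\qquad \|p^k\|\le Ch_k,\qquad |F_j(x^k)|\le L\rho_k\ \ (j\in J).\tag{3.5}$$

For $x\ge0$ and $y\in\mathcal X^*$, define
$$\psi(x)=(x-y)^TF(x)=(M^Tx-f^*)^T\big(T(M^Tx)-T(f^*)\big)+x^TF^*.\tag{3.6}$$
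This function does not depend on $y$. It vanishes on $\mathcal X^*$ and is positive elsewhere.

The next lemma adapts the contraction estimate of [9] to noisy evaluations.

**Lemma 3.2.** *For small $h_k$ and all $y\in\mathcal X^*$,*
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2h_k\psi(\tilde x^k)+2h_k(y-x^k)^T\zeta^k+Ch_k^2.\tag{3.7}$$

*Proof.* Put $u=x^{k+1}-x^k$ and $v=\tilde x^k-x^k$. Apply (3.3) to the correction step with the point $y$, and to the prediction step with the point $x^{k+1}$. Discard the last term in both, multiply the second inequality by $\tau$, and add. The result is
$$\begin{aligned}\|x^{k+1}-y\|^2\le{}&\|x^k-y\|^2-2h_k\psi(\tilde x^k)+2h_k(y-x^k)^T\zeta^k-Q\\&+2h_k\big(F(\tilde x^k)-F(x^k)+\zeta^k-\tilde\zeta^k\big)^T(v-u)-2h_kv^T\zeta^k,\end{aligned}$$
where
$$Q=(1-2\theta)\|u\|^2-2\tau u^Tv+2\tau(1-\theta)\|v\|^2.$$
Condition (2.1) says that $0<\tau<2(1-2\theta)(1-\theta)$, so $Q\ge\kappa(\|u\|^2+\|v\|^2)$. The second line of the estimate is at most
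$$3Lh_k(\|u\|^2+\|v\|^2)+6Kh_k(\|u\|+\|v\|).$$
For small $h_k$, this is at most $Q+Ch_k^2$. ∎

Because $\sum h_k^2$ will be infinite, (3.7) does not give quasi-Fejér convergence. We use instead an exponential estimate of a kind familiar in stochastic approximation [2].

**Lemma 3.3.** *Let $s_k>0$ be deterministic, with $\sum s_k=\infty$ and $s_k\log k\to0$. Let $m_k$ be $\mathcal F_{k+1}$-measurable, with $E_km_k=0$ and $|m_k|\le H$. Let $\varepsilon,\gamma>0$ and $Y_k\ge0$. Suppose that almost surely, for all large $k$,*
$$Y_{k+1}\le\begin{cases}Y_k-\gamma s_k+s_km_k,&\text{if }Y_k\ge\varepsilon,\\2\varepsilon,&\text{if }Y_k<\varepsilon.\end{cases}$$
*Then $\limsup Y_k\le2\varepsilon$ almost surely.*

*Proof.* Put $\bar s_l=\sup_{i\ge l}s_i$ and
$$R_l=\sup_{k\ge l}\sum_{i=l}^{k-1}s_i(m_i-\gamma/2)\ge0.$$
Hoeffding's lemma gives $E_i\exp(tm_i)\le\exp(t^2H^2/2)$. Hence, with $\alpha=\gamma/(H^2\bar s_l)$, the sequence $\exp\big(\alpha\sum_{i=l}^{k-1}s_i(m_i-\gamma/2)\big)$ is a supermartingale. The maximal inequality yields
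$$\mathbb P(R_l>t)\le\exp\big(-\gamma t/(H^2\bar s_l)\big).$$
Since $\bar s_l\log l\to0$, these probabilities are summable in $l$ for each $t>0$. Thus, almost surely, all $R_l$ are finite and $R_l\to0$.

If $l$ is large and $Y_i\ge\varepsilon$ for $l\le i<k$, then
$$Y_k\le Y_l+R_l-\frac\gamma2\sum_{i=l}^{k-1}s_i.$$
Therefore $Y_i<\varepsilon$ infinitely often. For large $k$, let $l-1$ be the last such index before $k$. Then $Y_k\le2\varepsilon+R_l$, and $l\to\infty$ as $k\to\infty$. ∎

**Theorem 3.1.** *Under A1–A4, $\rho_k\to0$ almost surely.*

*Proof.* In (3.7), let $y$ be the projection of $x^k$ onto $\mathcal X^*$. Put $m_k=(y-x^k)^T\zeta^k/\rho_k$, with $m_k=0$ if $\rho_k=0$. Then $E_km_k=0$, $|m_k|\le K$, and for small $h_k$,
$$\rho_{k+1}^2\le\rho_k^2-2h_k\psi(\tilde x^k)+2h_k\rho_km_k+Ch_k^2.\tag{3.8}$$
In particular,
$$\rho_{k+1}\le\rho_k+Ch_k.\tag{3.9}$$

Fix $\varepsilon>0$. Suppose that $x\ge0$ has projection $y$ and that $\rho(x)\ge\varepsilon/2$. Let $x'$ be the point of the segment $[y,x]$ with $\rho(x')=\varepsilon/2$. Monotonicity gives
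$$\psi(x)\ge(x-y)^TF(x')=2\rho(x)\psi(x')/\varepsilon.$$
The function $\psi$ has a positive minimum on the compact set $\{x'\ge0:\rho(x')=\varepsilon/2\}$. Hence there is $\gamma=\gamma(\varepsilon)>0$ such that $\psi(x)\ge4\gamma\rho(x)$ whenever $\rho(x)\ge\varepsilon/2$.

If $k$ is large and $\rho_k\ge\varepsilon$, then (3.4) gives $\rho(\tilde x^k)\ge\rho_k/2$. So, by (3.8),
$$\rho_{k+1}\le\frac{\rho_{k+1}^2+\rho_k^2}{2\rho_k}\le\rho_k-2\gamma h_k+h_km_k+\frac{Ch_k^2}{\varepsilon}\le\rho_k-\gamma h_k+h_km_k.$$
If $k$ is large and $\rho_k<\varepsilon$, then (3.9) gives $\rho_{k+1}\le2\varepsilon$. Apply Lemma 3.3 and let $\varepsilon\to0$ along a sequence. ∎

We now turn to the motion along $\mathcal X^*$. By (2.4) and (3.1),
$$e^{k+1}=e^k-h_kP\zeta^k+P\nu^k.\tag{3.10}$$
If the errors occur in $T$, then $\zeta^k$ lies in the range of $M$, and so $P\zeta^k=0$. More generally, $P\zeta^k=0$ almost surely if and only if $P\Sigma P=0$. The next lemma shows that the remaining term in (3.10) contracts $e^k$, even when $x^k$ is arbitrarily close to the boundary of the orthant.

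**Lemma 3.4.** *Suppose that $P\Sigma P=0$, and put $\delta=\min\{1,c_0/4\}$. There are $\mathcal F_{k+1}$-measurable variables $m_k'$, with $E_km_k'=0$ and $|m_k'|\le C$, such that for small $h_k$, on the event $\{\rho_k\le\delta\}$,*
$$\|e^{k+1}\|^2\le(1-\kappa h_k^2)\|e^k\|^2+Ch_k^2(\rho_k^2+h_k)+h_k^2m_k'.\tag{3.11}$$

*Proof.* We omit the index $k$ and work on $\{\rho\le\delta\}$, where $\|e\|\le C$. By (3.5), we may assume $\|p\|\le c_0/8$. The vector $P\nu$ depends only on the coordinates of $\nu$ in $J$, so (3.10) gives
$$\|e^{k+1}\|^2\le\|e\|^2+\sum_{j\in J}(2e_j+\nu_j)\nu_j.\tag{3.12}$$
For $j\in J$, let $g_j(t)=1/\max\{t,c_j/2\}$, a bounded Lipschitz function on $R$. We claim that
$$(2e_j+\nu_j)\nu_j\le2\theta p_j^2e_jg_j(x_j)+Ch^3.\tag{3.13}$$

If $x_j\ge c_j/2$, then $\hat x_j\ge c_j/4$ by (3.2). Thus $\nu_j=\theta p_j^2/x_j+O(h^3)$ and $\nu_j^2=O(h^4)$, which gives (3.13).

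If $x_j<c_j/2$, then $e_j\le-c_j/4$ by (2.7). Hence $2e_j+\nu_j\le2e_j+|p_j|<0$. Since $\hat x_j\le c_j/2+2|p_j|$,
$$(2e_j+\nu_j)\nu_j\le(2e_j+|p_j|)\frac{\theta p_j^2}{c_j/2+2|p_j|}=2\theta p_j^2e_jg_j(x_j)+O(h^3).$$
This proves the claim.

By (3.5), for $j\in J$,
$$p_j^2=h^2\big(\sigma_j^2+\xi_j+O(\rho^2+h)\big),\qquad \xi_j:=2F_j(x)\zeta_j+\zeta_j^2-\sigma_j^2.$$
Set $m'=2\theta\sum_{j\in J}e_jg_j(x_j)\xi_j$ on $\{\rho\le\delta\}$, and $m'=0$ elsewhere. This variable is bounded and has conditional mean zero. By (3.12) and (3.13),
$$\|e^{k+1}\|^2\le\|e\|^2+2\theta h^2\sum_{j\in J}\sigma_j^2e_jg_j(x_j)+Ch^2(\rho^2+h)+h^2m'.\tag{3.14}$$

Using (2.6) with $v=e$, and then (2.7), we obtain
$$\sum_{j\in J}\sigma_j^2e_jg_j(x_j)\le\sum_{j\in J}\sigma_j^2e_j\big(g_j(c_j+e_j)-g_j(c_j)\big)+C\rho\|e\|.$$
The quantity $t\big(g_j(c_j+t)-g_j(c_j)\big)$ equals $-t^2/(c_j(c_j+t))$ for $t\ge-c_j/2$, and equals $-|t|/c_j$ otherwise. It is therefore at most $-\kappa t^2$ for $|t|\le C$. By Young's inequality, the sum in (3.14) is at most $-\kappa\|e\|^2+C\rho^2$, and (3.11) follows. ∎

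## 4. Convergence of the Method

### 4.1 Errors in the link data

**Theorem 4.1.** *Assume A1–A4 and $P\Sigma P=0$. The latter holds whenever the errors $\zeta^k$ lie in the range of $M$.*

*(i) If $\sum\beta_k^2=\infty$, then for every $x^0>0$ the sequence $\{x^k\}$ converges almost surely to the weighted analytic center $c$.*

*(ii) If $\sum\beta_k^2<\infty$ and $\mathcal X^*\ne\{c\}$, then for every sufficiently large $l$ there is a point $x^l>0$ such that the method, started from $x^l$ at iteration $l$, does not converge almost surely to $c$.*

*Proof.* (i) Fix $\varepsilon>0$, and let $C,\kappa$ be the constants in (3.11). By Theorem 3.1, almost surely $\rho_k\le\delta$ and $C(\rho_k^2+h_k)\le\kappa\varepsilon/2$ for all large $k$. Hence Lemma 3.3 applies with
$$Y_k=\|e^k\|^2,\qquad s_k=h_k^2,\qquad \gamma=\kappa\varepsilon/2.$$
Since $\varepsilon$ is arbitrary, $e^k\to0$ almost surely. Now (2.7) gives $x^k\to c$.

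(ii) Fix $y\in\mathcal X^*\setminus\{c\}$. For large $l$ and all $k\ge l$, Lemma 3.2 gives
$$E\|x^k-y\|^2\le\|x^l-y\|^2+C\sum_{i\ge l}h_i^2.$$
If $l$ is large and $x^l$ is close to $y$, the right side is less than $\|c-y\|^2$. Fatou's lemma then excludes almost sure convergence to $c$. ∎

**Remark 3.** Bregman steps do not have this property. If the corrector is defined by
$$\nabla\phi(x^{k+1})=\nabla\phi(x^k)-\tau\beta_k\big(F(\tilde x^k)+\zeta^k\big)$$
and $P\zeta^k=0$, then $P\nabla\phi(x^k)=P\nabla\phi(x^0)$ for all $k$. The starting point is therefore never forgotten. For the projection step, which is the limit $\mu\to0$ of (2.3), $Px^k$ changes only when a bound $x_j\ge0$ with $j\in J$ is active. In contrast, every $\mu\in(0,1)$ leads to the same limit $c$.

**Theorem 4.2.** *Assume A1–A3 and $P\Sigma P=0$, and let $T$ be strongly monotone. Take $\beta_k=b(k+1)^{-r}$, where either $0<r<1/2$ and $b>0$, or $r=1/2$ and $b$ exceeds a threshold independent of $x^0$. Then*
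$$E\|x^k-c\|^2=O(k^{-r}),$$
*where the constant may also depend on $x^0$, $b$ and $r$.*

*Proof.* Hoffman's error bound [10] gives $\rho(x)\le C\|M^Tx-f^*\|$ for $x\ge0$. By (3.6) and strong monotonicity, $\psi(x)\ge\kappa\rho(x)^2$. For small $h_k$, (3.4) implies $\rho_k^2\le8\rho(\tilde x^k)^2+Ch_k^2$. Thus (3.8) yields, for some $\gamma>0$,
$$\rho_{k+1}^2\le(1-4\gamma h_k)\rho_k^2+2h_k\rho_km_k+Ch_k^2.$$

Put $\alpha=\gamma/(4K^2)$ and $Y_k=\alpha\rho_k^2/h_k$. For large $k$ we have $h_k/h_{k+1}\le1+\gamma h_k\le2$, and so
$$Y_{k+1}\le(1-3\gamma h_k)Y_k+2\alpha\frac{h_k}{h_{k+1}}\rho_km_k+Ch_k.$$
Since $8\alpha^2K^2\rho_k^2=2\gamma h_kY_k$, Hoeffding's lemma gives
$$E_k\exp(Y_{k+1})\le\exp\big((1-\gamma h_k)Y_k+Ch_k\big).$$
Each $x^k$ is a bounded random vector, so $\Lambda_k=\log E\exp(Y_k)$ is finite. By Jensen's inequality, $\Lambda_{k+1}\le(1-\gamma h_k)\Lambda_k+Ch_k$ for large $k$. Hence $\{\Lambda_k\}$ is bounded, and
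$$E\rho_k^2=O(h_k),\qquad \mathbb P(\rho_k>\delta)=O\big(\exp(-\alpha\delta^2/h_k)\big).\tag{4.1}$$

By (3.9), $\|e^{k+1}\|=O(k)$ with a deterministic constant. The event $\{\rho_k>\delta\}$ therefore contributes $O(h_k^3)$ to $E\|e^{k+1}\|^2$. Writing $v_k=E\|e^k\|^2$, we obtain from (3.11) and (4.1) a constant $C'$ such that
$$v_{k+1}\le(1-\kappa h_k^2)v_k+C'h_k^3\qquad\text{for large }k.$$

If $r<1/2$, or if $r=1/2$ and $\kappa h_0^2\ge1$, then for large $k$,
$$\frac{h_{k+1}}{h_k}\ge1-\frac r{k+1}\ge1-\frac\kappa2h_k^2.$$
For such $k$ and any $D\ge2C'/\kappa$, the inequality $v_k\le Dh_k$ implies $v_{k+1}\le Dh_{k+1}$. Thus $v_k=O(h_k)$, and the assertion follows from (2.7) and (4.1). ∎

### 4.2 General errors

When $P\Sigma P\ne0$, the noise also acts directly along $\mathcal X^*$. Define
$$U(z)=-\theta\sum_{j\in J}\sigma_j^2\log z_j,\qquad z\in\mathcal X^*,$$
with the value $+\infty$ on the relative boundary. We write $\nabla U$ for its gradient within $c+\mathcal N$. Since $\mathcal X^*$ is bounded, $U$ is strongly convex.

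We compare $\{x^k\}$ with a proximal Langevin iteration (cf. [3]) driven by the same errors:
$$z^0=c,\qquad z^{k+1}=\arg\min_{z\in\mathcal X^*}\Big\{\tfrac12\|z-z^k+h_k\zeta^k\|^2+h_k^2U(z)\Big\}.\tag{4.2}$$
This sequence does not involve $x^0$, and it depends on $F$ only through $\mathcal X^*$. Its optimality condition is
$$z^{k+1}=z^k+w^k+P\chi^k,\qquad w^k=-h_kP\zeta^k,\tag{4.3}$$
where $\chi_j^k=\theta h_k^2\sigma_j^2/z_j^{k+1}$ for $j\in J$ and $\chi_j^k=0$ otherwise. Multiplying (4.3) by $z^{k+1}-z^k$ and using $(z^k)^T\chi^k\ge0$, we get
$$\|z^{k+1}-z^k\|^2\le Kh_k\|z^{k+1}-z^k\|+Ch_k^2.$$
Hence
$$\|z^{k+1}-z^k\|\le Ch_k,\qquad \|P\chi^k\|\le Ch_k.\tag{4.4}$$

**Theorem 4.3.** *Assume A1–A4 and $\sum\beta_k^2=\infty$. Then $x^k-z^k\to0$ in probability, for every $x^0>0$.*

*Proof.* Fix a small $\varepsilon>0$, and consider an iteration with $\rho_k\le\varepsilon^2$ and $h_k\le\varepsilon^2$. We omit $k$ and mark the index $k+1$ by $+$. Put $u=z-c$ and
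$$V=\tfrac12\|e-u\|^2+\tfrac\varepsilon2\big(\|e\|^2+\|u\|^2\big).$$
The second term will absorb the errors that arise near the boundary.

We have $e^+=e+w+P\nu$ and $u^+=u+w+P\chi$. Three applications of $\frac12\|a+a'\|^2\le\frac12\|a\|^2+(a+a')^Ta'$ give
$$\begin{aligned}V^+-V\le{}&\varepsilon(e+u)^Tw+\varepsilon\|w\|^2\\&+\sum_{j\in J}\Big[\big((1+\varepsilon)e_j^+-u_j^+\big)\nu_j+\big((1+\varepsilon)u_j^+-e_j^+\big)\chi_j\Big].\end{aligned}\tag{4.5}$$

By (2.7), (3.2), (3.5) and (4.4), the differences $c_j+e_j^+-x_j$, $\hat x_j-x_j$ and $z_j^+-z_j$ are all $O(\varepsilon^2)$. For $j\in J$, define the $\mathcal F_k$-measurable quantities
$$\bar x_j=x_j+\varepsilon c_j/2,\qquad \bar z_j=z_j+\varepsilon c_j/2.$$
For small $\varepsilon$ we have $\hat x_j\le\bar x_j$, $z_j^+\le\bar z_j$, and
$$(1+\varepsilon)e_j^+-u_j^+=(1+\varepsilon)\hat x_j-z_j-\varepsilon c_j+O(\varepsilon^2)\le(1+\varepsilon)\hat x_j-\bar z_j,$$
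$$(1+\varepsilon)u_j^+-e_j^+=(1+\varepsilon)z_j^+-x_j-\varepsilon c_j+O(\varepsilon^2)\le(1+\varepsilon)z_j^+-\bar x_j.$$
The $j$-th term in (4.5) is therefore at most
$$\theta p_j^2\Big(1+\varepsilon-\frac{\bar z_j}{\bar x_j}\Big)+\theta h^2\sigma_j^2\Big(1+\varepsilon-\frac{\bar x_j}{\bar z_j}\Big).$$

Now $E_kp_j^2=h^2(\sigma_j^2+O(\varepsilon^2))$ by (3.5), and $\bar z_j/\bar x_j\le C/\varepsilon$. Taking conditional expectations gives
$$E_kV^+\le V-\theta h^2\sum_{j\in J}\sigma_j^2\frac{(x_j-z_j)^2}{\bar x_j\bar z_j}+C\varepsilon h^2.$$
The denominators are bounded above. Also, $\sum_{j\in J}(x_j-z_j)^2\ge\|e-u\|^2\ge2V-C\varepsilon$. Consequently,
$$E_kV^+\le(1-\kappa h^2)V+C\varepsilon h^2,\tag{4.6}$$
with $C$ and $\kappa$ independent of $\varepsilon$.

For large $l$, let $G_{l,k}$ be the event that $\rho_i\le\varepsilon^2$ for $l\le i\le k$, and put $v_k=E[V_k1_{G_{l,k}}]$. These events decrease with $k$, so (4.6) gives
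$$v_{k+1}\le(1-\kappa h_k^2)v_k+C\varepsilon h_k^2.$$
Since $\sum h_k^2=\infty$, we have $\limsup v_k\le C\varepsilon$. By Theorem 3.1, $\mathbb P(\bigcap_kG_{l,k})\to1$ as $l\to\infty$. Hence
$$\limsup_{k\to\infty}E\min\{1,\|P(x^k-z^k)\|^2\}\le C\varepsilon.$$
Let $\varepsilon\to0$ and use $\|(I-P)(x^k-z^k)\|\le\rho_k$. ∎

To identify the limit law we use two classical facts.

**(F1)** Consider an array of martingale differences whose norms are bounded by deterministic numbers tending to zero. If their accumulated conditional covariance up to each time $t$ tends to $t\Gamma$, then the interpolated sums converge in law to Brownian motion with covariance $\Gamma$ [8, Theorem 7.1.4].

**(F2)** Let $D$ be a compact convex body with smooth boundary in a Euclidean space, and let $U$ be smooth and convex near $D$. Let $W$ be Brownian motion with covariance $sI$, where $s>0$. Then $dZ=dW-\nabla U(Z)\,dt$, with normal reflection at $\partial D$, has a unique strong solution. The probability measure on $D$ with density proportional to $\exp(-2U/s)$ is invariant for it [5, 20].

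**Theorem 4.4.** *Assume A1–A4, $\sum\beta_k^2=\infty$, $\mathcal N\ne\{0\}$, and $P\Sigma P=sP$ for some $s>0$. Then, for every $x^0>0$, $x^k$ converges in law to the probability measure*
$$\pi(dx)\ \propto\ \prod_{j\in J}x_j^{\,2\theta\sigma_j^2/s}\,dx\quad\text{on }\mathcal X^*,\tag{4.7}$$
*where $dx$ is Lebesgue measure on $c+\mathcal N$. If $\Sigma=\sigma^2I$, all exponents equal $2\mu/(1+\mu)$, whatever the noise level.*

*Proof.* By Theorem 4.3, it suffices to treat $\{z^k\}$. We compare it with a stationary reflected diffusion, using the monotonicity argument for reflected equations in [6, 20].

*Step 1: restarting the recursion.* Fix $S\ge1$. For large $N$, let $l=l(N)$ be the largest index with $\sum_{i=l}^{N-1}h_i^2\ge S$. Put $t_k=\sum_{i=l}^{k-1}h_i^2$ for $k\ge l$. Then $l(N)\to\infty$, and $S\le t_N\le S+1$ for large $N$.

Let $\{y^k\}_{k\ge l}$ follow the recursion (4.2) from an arbitrary $y^l\in\mathcal X^*$. By strong convexity of $U$, step $i$ contracts distances by the factor $(1+\kappa h_i^2)^{-1}$. Thus
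$$\|y^N-z^N\|\le C/S.\tag{4.8}$$

Fix $R>U(c)$, and let $\pi_R$ be $\pi$ conditioned on $D_R=\{U\le R\}$. This is a compact convex body with smooth boundary in $c+\mathcal N$. Choose $y^l$ with law $\pi_R$, independently of the errors.

For $z$ in the relative interior of $\mathcal X^*$,
$$(z-c)^T\nabla U(z)=\theta\sum_{j\in J}\sigma_j^2(c_j/z_j-1)\ge c_0\|\nabla U(z)\|-C.$$
Moreover, (4.3) gives
$$\tfrac12\|y^{i+1}-c\|^2\le\tfrac12\|y^i-c+w^i\|^2-h_i^2(y^{i+1}-c)^T\nabla U(y^{i+1}).$$
Put $\bar y(t)=y^{i+1}$ for $t_i<t\le t_{i+1}$. Taking expectations and summing, we obtain
$$E\int_0^{t_N}\|\nabla U(\bar y(t))\|\,dt\le CS.\tag{4.9}$$

*Step 2: the diffusion.* Let $W_N$ be the polygonal path on $[0,S+1]$ that interpolates the values $\sum_{i=l}^{k-1}w^i$ at the times $t_k$. By (F1), $W_N$ converges in law to a Brownian motion $W$ on $\mathcal N$ with covariance $sI$.

The restarted sequence is a function of $y^l$ and $W_N$. By Skorokhod's representation theorem we may therefore assume, without changing its law, that $W_N\to W$ uniformly almost surely. We may also take $y^l=Z(0)$ for one variable $Z(0)\sim\pi_R$ independent of all these paths.

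Let $Z$ be the reflected diffusion in $D_R$ given by (F2). Then $Z(t)\sim\pi_R$ for all $t$. The inward normal to $D_R$ is a positive multiple of $-\nabla U$, so
$$dZ=dW-\nabla U(Z)(dt+d\ell).$$
Here $\ell$ is continuous and nondecreasing, starts at zero, and increases only when $U(Z)=R$. By convexity, $(Z-c)^T\nabla U(Z)\ge U(Z)-U(c)\ge0$. Itô's formula for $\|Z-c\|^2$ therefore gives
$$E\,\ell(S+1)\le\frac{CS}{R-U(c)}.\tag{4.10}$$

*Step 3: comparison.* On $[0,t_N]$, define a continuous path $G$ of bounded variation by $G(0)=0$ and
$$dG=\big(\nabla U(Z)-\nabla U(\bar y)\big)dt+\nabla U(Z)\,d\ell.$$
For $t_i<t\le t_{i+1}$,
$$\bar y(t)-Z(t)-G(t)=W_N(t_{i+1})-W(t)-(t_{i+1}-t)\nabla U(y^{i+1}).$$
The last term is $O(h_i)$ by (4.4). Hence $\eta_N:=\sup_t\|\bar y(t)-Z(t)-G(t)\|\to0$ almost surely.

The gradient $\nabla U$ is monotone, and
$$(\bar y-Z)^T\nabla U(Z)=\theta\sum_{j\in J}\sigma_j^2(1-\bar y_j/Z_j)\le C.$$
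Writing $\operatorname{TV}(G)$ for the total variation of $G$, we conclude that
$$\tfrac12\|G(t_N)\|^2=\int_0^{t_N}G^TdG\le C\ell(S+1)+\eta_N\operatorname{TV}(G).$$
For fixed $R$ and $S$, the variation is bounded in probability, by (4.9), (4.10) and the boundedness of $\nabla U$ on $D_R$. The last term thus tends to zero in probability. Since $y^N$ and $Z(t_N)$ lie in the bounded set $\mathcal X^*$, it follows that
$$\limsup_{N\to\infty}E\|y^N-Z(t_N)\|^2\le\frac{CS}{R-U(c)}.$$

Together with (4.8), this shows that every 1-Lipschitz function $\varphi$ on $\mathcal X^*$ satisfies
$$\limsup_{N\to\infty}\Big|E\varphi(z^N)-\int\varphi\,d\pi_R\Big|\le\frac CS+\Big(\frac{CS}{R-U(c)}\Big)^{1/2}.$$
Let $R\to\infty$, so that $\pi_R\to\pi$ in total variation, and then let $S\to\infty$. ∎

## 5. Application to Network Equilibrium Problems

### 5.1 The selected path flow

Let $A$ and $B$ be the path-link and path-origin/destination (O/D) incidence matrices. The model used in [9] is
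$$F(x)=At(A^Tx)-B\lambda(B^Tx),$$
where $t$ gives the link costs and $\lambda_\omega(d)=q_\omega-m_\omega d_\omega$, with $m_\omega>0$, is the disutility of the O/D pair $\omega$. This is (1.2) with $M=(A,B)$ and $T(f,d)=(t(f),-\lambda(d))$.

Suppose that $t$ is strongly monotone and Lipschitz continuous. Then A1 holds. So does A2, since the variational inequality for $T$ on $M^TR^n_+$ is solvable and the demands bound the path flows.

Suppose also that the cost of link $a$ is observed with a bounded centered error of variance $v_a>0$, independently across links and iterations. Then $\zeta^k$ lies in the range of $A$, and path $j$ has variance $\sigma_j^2=\sum_{a\in j}v_a$. For steps as in Theorem 4.1(i), the method converges almost surely to the equilibrium that maximizes
$$\sum_{j\in J}\Big(\sum_{a\in j}v_a\Big)\log x_j.$$
In particular, every path used by some equilibrium carries positive flow in the limit, although the method is never given the set $J$. If exact costs are available, the same selection can be obtained by adding such errors deliberately.

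**Remark 4.** The two test problems of [9] have quartic terms in their link costs, so these costs are not globally Lipschitz. Replace each $f_a^4$ by its tangent line for $f_a>\bar f:=\sum_\omega q_\omega/m_\omega$. Costs are nonnegative in both the original and the modified model, so every equilibrium of either model has $d_\omega\le q_\omega/m_\omega$ and $f_a\le\bar f$. The equilibria are therefore unchanged.

In Tables 5.1 and 5.3 of [9], the symmetric part of the matrix of linear coefficients is strictly diagonally dominant with positive diagonal. The remaining terms are separable and nondecreasing. The modified costs are thus strongly monotone and Lipschitz continuous, and our theorems apply to them.

### 5.2 An example

Consider one O/D pair joined by two parallel links $1,2$, followed by two parallel links $3,4$. Order the paths as $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$, and let
$$t(f)=f+(1,5,1,5)^T,\qquad \lambda(d)=34-d.$$
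At equilibrium the link flows are $(9,5,9,5)$, the demand is $14$, and every path costs $20$. Hence
$$\mathcal X^*=\{(6+u,\,3-u,\,3-u,\,2+u): -2\le u\le3\}.$$
Take steps that satisfy A4 and $\sum\beta_k^2=\infty$.

With independent link errors of equal variance, condition (2.6) reads
$$\frac1{x_1}+\frac1{x_4}=\frac1{x_2}+\frac1{x_3}.$$
The iterates therefore converge almost surely to $(6,3,3,2)$, from every positive starting point. This differs from the maximum-entropy equilibrium $(81,45,45,25)/14$, which is characterized by $x_1x_4=x_2x_3$.

With independent path errors of equal variance, Theorem 4.4 applies instead. The limit law of $u$ has density proportional to
$$\big[(6+u)(2+u)(3-u)^2\big]^{2\mu/(1+\mu)},\qquad -2\le u\le3.$$

## 6. Conclusion

The logarithmic term of the LQP method was introduced to keep the iterates positive. Under noise it has a second effect: it converts the variance of the errors into a logarithmic barrier on the solution set. Under A1–A4, with steps that are not square summable, errors in the link data lead to the variance-weighted analytic center. Errors that are isotropic along the solution set lead to the distribution (4.7).

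Our proofs use prescribed steps, a fixed correction factor and the structure (1.2). They do not cover the self-adaptive rules of [9] or general monotone mappings, for which $F$ may itself contribute to the drift along the solution set.
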